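# No-gap second order conditions for the control of infinite horizon Navier–Stokes equations under $L^\sigma$ norm constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study velocity tracking for the two-dimensional Navier–Stokes equations on $(0,\infty)$. The control cost consists of a Tikhonov term with weight $\alpha\ge0$ and a temporal sparsity term with weight $\beta\ge0$, where $\alpha+\beta>0$. At each time the control lies in an $L^\sigma$ ball, with any $\sigma\in[1,\infty]$. For $\alpha>0$, quadratic growth at a stationary control is equivalent to positivity of an explicit form on the critical cone. For $\sigma=1$ this form contains a term missing from earlier work, and an example shows that it cannot be omitted. For $\alpha=0$ and a continuously differentiable switching function, we characterize quadratic growth with respect to the state and determine its best constant. Singular arcs and infinitely many switchings are allowed.

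**KEYWORDS**

Infinite horizon, Navier–Stokes equations, no-gap second order conditions, sparse controls, norm constraints, singular arcs.

**AMS CLASSIFICATION**

49K20, 49J52, 35Q30

## 1. Introduction

We consider the problem

$$\text{(P)}\qquad \min_{u\in U_{\rm ad}}J(u)=\frac12\int_I\|y_u(t)-y_d(t)\|^2_{L^2(\Omega)}\,dt+\int_I g(u(t))\,dt,$$

where $I=(0,\infty)$,

$$g(v)=\frac\alpha2\|v\|_{L^2(\omega)}^2+\beta\|v\|_{L^2(\omega)},\qquad \alpha,\beta\ge0,\quad\alpha+\beta>0,$$

and $y_u$ solves

$$\begin{cases}\partial_ty-\nu\Delta y+(y\cdot\nabla)y+\nabla\mathfrak p=f_0+\chi_\omega u,\quad\operatorname{div}y=0&\text{in }Q=\Omega\times I,\\ y=0\ \text{ on }\partial\Omega\times I,\qquad y(0)=y_0.\end{cases}\tag{1}$$

Here $\nu>0$, $\Omega\subset\mathbb R^2$ is a bounded $C^3$ domain, and $\omega\subset\Omega$ has positive measure. The set $U_{\rm ad}$ consists of the measurable functions $u:I\to K$ with $\int_Ig(u)\,dt<\infty$, where

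$$K=\{v\in L^2(\omega)^2:\|v\|_{L^\sigma(\omega)}\le\gamma\},\qquad\gamma>0,\quad1\le\sigma\le\infty.$$

All norms are built on the Euclidean norm of $\mathbb R^2$.

This problem was introduced by Casas and Kunisch [10]. They give second order conditions for $\sigma\in\{1,2,\infty\}$. Their sufficient conditions require $\alpha>0$, and they exclude the case $\alpha=0$, $\sigma<2$. Under the assumptions (2) on the data, we treat all values of the parameters.

- For $\alpha>0$ and every $\sigma$, Theorem 4.1 gives an explicit condition that is equivalent to quadratic growth at a stationary control. The growth then holds for all controls whose states are close to the reference state in $L^2(Q)$.
- For $\alpha=0$ and every $\sigma$, Theorems 4.5 and 4.7 characterize quadratic growth with respect to the state, with the exact constant. We assume that the switching function is $C^1$, which holds for mildly regular data, but nothing about its zeros. The characterization consists of a coercivity condition on the critical cone enlarged by finitely many impulses, and a local condition at the degenerate zeros. If $\omega=\Omega$, the coercivity condition alone characterizes quadratic growth.
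- For $\sigma=1$, the necessary condition of [10, Theorem 4.11] lacks a curvature term. Section 4.3 gives a strict local minimizer that violates it.

The case $\alpha=0$ is the most difficult one. The difference quotients of the controls need not be bounded even as measures, and the linearized states lose compactness on bounded time intervals. Moreover, for $\sigma\ne2$ the constraint and the cost use inequivalent norms. In $L^2(\omega)^2$ the set $K$ is unbounded if $\sigma<2$ and has empty interior if $\sigma>2$.

Let us review related work. Scalar controls in an $L^1$ ball are treated in [9], and an $L^2$ ball combined with temporal sparsity in [17]. The second order term of the sparsity functional goes back to [7]. Sufficient conditions for growth in the state without a Tikhonov term originate in [6]. Casas and Jork [8] obtained such conditions for infinite horizon semilinear equations with box or $L^2$ ball constraints, on cones larger than those of the necessary conditions. No-gap conditions in terms of abstract second subderivatives are developed in [13, 22] and applied to sparse control with box constraints in [5]. The explicit bang-bang results of [13, 22] rest on a nondegeneracy assumption on the switching set.

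For finitely many control variables there is a large literature on bang-bang and singular extremals with finitely many arcs; see [1, 3, 4, 11, 19]. From it we take the Goh transformation [15], Kelley's condition [16], and the form of the term produced by a shifted switching time [19]. We also use conjugate duality for second order difference quotients [14] and defect measures [18]. Our dual computation is related to the second order analysis of the $L^1$ norm on $H^1_0$ in [12].

Section 2 contains an exact expansion of the cost. In Section 3 we compute the curvature of the control cost and of the constraint. The second order conditions are proved in Section 4. Two pointwise lemmas are proved in the Appendix.

**Notation**

We write $X=L^2(\omega)^2$, with product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Fields on $\Omega$ are restricted to $\omega$ when they appear in these. We put $N(v)=\|v\|_{L^\sigma(\omega)}$ and $\|v\|_*=\|v\|_{L^2(I;L^{4/3}(\omega))}$, and $\sigma'$ is the conjugate exponent. The usual solenoidal subspaces of $L^2(\Omega)^2$ and $H^1_0(\Omega)^2$ are $H$ and $V$, and $P$ is the orthogonal projection onto $H$. Further,

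$$\mathcal H=L^2(I;H),\quad W(I)=L^2(I;V)\cap H^1(I;V'),\quad V^{2,1}=L^2(I;H^2(\Omega)^2\cap V)\cap H^1(I;H).$$

The subscripts $\Omega$ and $Q$ indicate the $L^2$ products and norms on these sets. Neighborhoods of times are relative to $[0,\infty)$, and $\infty\cdot0=0$.

## 2. Analysis of the state and adjoint equations

Throughout we assume, for some $r\in[4/3,2)$,

$$\begin{gathered}f_0\in L^4(I;W^{-1,r}(\Omega))\cap L^8(I;W^{-1,r}(\Omega)),\qquad y_0\in\mathcal Y_0,\\ y_d\in L^2(Q)\cap L^8(I;L^4(\Omega)),\qquad J(0)<\infty.\end{gathered}\tag{2}$$

Here $\mathcal Y_0\supset V$ is the space of initial values of [10, Section 2] for the exponents $r$ and $8$. This is the setting of [10], with the integrability of $y_d$ used in [10, (27)] and the finiteness of the cost made explicit.

Every $u\in U_{\rm ad}$ belongs to $L^\infty(I;L^1(\omega))$ and satisfies $\|u\|_*<\infty$. For $\alpha=0$ the latter follows from $\|v\|^2_{L^{4/3}}\le\|v\|_{L^1}\|v\|$.

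Fix $\bar u\in U_{\rm ad}$, with state $\bar y$, and set

$$L^*\psi=P\big[-\partial_t\psi-\nu\Delta\psi-(\bar y\cdot\nabla)\psi-(\nabla\psi)^T\bar y\big].$$

We use two results of [10].

- Each $u\in U_{\rm ad}$ has a unique state. It belongs to $L^4(Q)\cap L^8(I;L^4(\Omega))$, and $y_u-\bar y\in W(I)$. The linearized equation is well posed in $W(I)$ for forces in $L^2(I;V')$. See Theorem 2.3, Lemma 2.5 and the proof of Lemma 2.1 there.
- The adjoint state $\bar\varphi\in V^{2,1}$, which solves $L^*\bar\varphi=P(\bar y-y_d)$, belongs to $L^8(I;W^{2,4}(\Omega))\cap W^{1,8}(I;L^4(\Omega))$. This is Theorem 3.2 there, with $\chi_\omega\bar u$ absorbed into $f_0$.

The embedding theorem [2, Theorem 3], applied on unit intervals, then shows that

$$\bar\varphi:[0,\infty)\to C^1(\bar\Omega)^2\ \text{ is Hölder continuous and tends to }0\text{ as }t\to\infty.\tag{3}$$

**Lemma 2.1.** *The operator $L^*:V^{2,1}\to\mathcal H$ is an isomorphism.*

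*Proof.* It is bounded because $\|\nabla\psi\|_{L^4(Q)}\le C\|\psi\|_{V^{2,1}}$. Testing with $-P\Delta\psi$ and using Ladyzhenskaya's inequality gives

$$-\frac d{dt}\|\nabla\psi\|_\Omega^2+\nu\|P\Delta\psi\|_\Omega^2\le C\|L^*\psi\|_\Omega^2+C\|\bar y\|^4_{L^4(\Omega)}\|\nabla\psi\|_\Omega^2.$$

Since $\psi(t)\to0$ in $V$, Gronwall's inequality yields $\|\psi\|_{V^{2,1}}\le C\|L^*\psi\|_Q$. The same constant works for $\vartheta\bar y$, $0\le\vartheta\le1$. The method of continuity reduces surjectivity to the classical Stokes case. □

Let $v$ be the sum of a function $v_0$ with $\|v_0\|_*<\infty$ and finitely many impulses $x_i\delta_{\tau_i}$, $x_i\in X$. We define its linearized state $z_v\in\mathcal H$ by

$$(z_v,L^*\psi)_Q=\langle v,\psi\rangle:=\int_I\int_\omega v_0\cdot\psi\,dx\,dt+\sum_i(x_i,\psi(\tau_i))\qquad\forall\psi\in V^{2,1}.\tag{4}$$

Without impulses, $z_v$ is the solution in $W(I)$ of the linearized equation, and $\|z_v\|_Q\le C\|v\|_{L^1(I;X)}$. Put $p=-\bar\varphi|_\omega$ and

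$$\begin{gathered}d(t,v)=g(v)-g(\bar u(t))-(p(t),v-\bar u(t))\quad(v\in K),\qquad D(u)=\int_Id(t,u(t))\,dt,\\ \mathcal Q(z)=\int_Q\big(|z|^2+2(z\cdot\nabla)\bar\varphi\cdot z\big)\,dx\,dt.\end{gathered}\tag{5}$$

We set $d(t,v)=\infty$ for $v\notin K$. By (3), $\mathcal Q$ is continuous on $\mathcal H$.

**Lemma 2.2.** *For $u\in U_{\rm ad}$ and $\eta=y_u-\bar y$ we have*

$$J(u)-J(\bar u)=D(u)+\tfrac12\mathcal Q(\eta),\tag{6}$$

$$\|\eta\|_Q\le C\|u-\bar u\|_*,\qquad\|\eta-z_{u-\bar u}\|_Q\le C\|u-\bar u\|_*^{2/3}\|\eta\|_Q^{4/3}.\tag{7}$$

*Proof.* Let $v=u-\bar u$. Subtracting the state equations gives

$$(\eta,L^*\psi)_Q=\langle v,\psi\rangle+\int_Q(\eta\cdot\nabla)\psi\cdot\eta\,dx\,dt\qquad\forall\psi\in V^{2,1}.$$

The choice $\psi=\bar\varphi$ proves (6). With Lemma 2.1, the identity also gives $\|\eta-z_v\|_Q\le C\|\eta\|_{L^4(Q)}\|\eta\|_Q$.

Put $\mathcal E=\|\eta\|_{L^\infty(I;H)}+\|\eta\|_{L^2(I;V)}$. The energy inequality

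$$\frac d{dt}\|\eta\|_\Omega^2+\nu\|\nabla\eta\|_\Omega^2\le2|(v,\eta)|+C\|\bar y\|^4_{L^4(\Omega)}\|\eta\|_\Omega^2$$

implies $\mathcal E^2\le C\|v\|_*\|\eta\|_{L^2(I;L^4)}\le C\|v\|_*\|\eta\|_Q^{1/2}\mathcal E^{1/2}$. Since $\|\eta\|_Q+\|\eta\|_{L^4(Q)}\le C\mathcal E$, (7) follows. □

## 3. Analysis of the control cost and the constraint

We call $\bar u$ a *local minimizer* if $J(\bar u)\le J(u)$ whenever $u\in U_{\rm ad}$ and $\|u-\bar u\|_{L^2(I;X)}$ is small. We call it *stationary* if $d(t,\cdot)\ge0$ for almost all $t$.

Local minimizers are stationary. Indeed, let $u\in U_{\rm ad}$ with $u-\bar u\in L^2(I;X)$. Convexity and Lemma 2.2 give $\rho D(u)\ge D(\bar u+\rho(u-\bar u))\ge-C\rho^2$ for small $\rho>0$, so $D(u)\ge0$. One then localizes in time, using a countable dense subset of $K$.

From now on $\bar u$ is stationary. Since $p(t)$ is a bounded function, $g-(p(t),\cdot)$ attains its minimum on $K$ for every $t$. After changing $\bar u$ on a null set, we may therefore assume $d(t,\cdot)\ge0$ for every $t\ge0$. We often omit the argument $t$.

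Put $\theta=\|\bar u\|$. The sum rule for subdifferentials gives

$$p=\alpha\bar u+\beta\lambda+\mu,\qquad(\mu,\bar u)=\sup_{v\in K}(\mu,v)=\gamma m,\qquad m=\|\mu\|_{L^{\sigma'}(\omega)},\tag{8}$$

where $\|\lambda\|\le1$, and $\lambda=\bar u/\theta$ if $\theta>0$. In particular, $m=0$ if $N(\bar u)<\gamma$. The equality case of Hölder's inequality gives the following.

- If $\sigma<\infty$, then $\mu=m\gamma^{1-\sigma}|\bar u|^{\sigma-2}\bar u$ where $\bar u\neq0$. If also $\sigma>1$, then $\mu=0$ elsewhere.
- If $\sigma=\infty$, then $\bar u=\gamma\mu/|\mu|$ where $\mu\ne0$.

Thus $|p|=(\alpha+\beta/\theta)|\bar u|+|\mu|$ if $\theta>0$, so $\bar u(t)$ and $\mu(t)$ are bounded functions. For $u\in K$,

$$d(t,u)=\frac\alpha2\|u-\bar u\|^2+\beta\big(\|u\|-(\lambda,u)\big)+(\mu,\bar u-u),\tag{9}$$

and all three terms are nonnegative.

If $N(\bar u)=\gamma$ and $\sigma<\infty$, the directional derivative of $N$ at $\bar u$ is

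$$N'(v)=\gamma^{1-\sigma}\int_{\{\bar u\ne0\}}|\bar u|^{\sigma-2}\bar u\cdot v\,dx,$$

with the additional term $\int_{\{\bar u=0\}}|v|\,dx$ if $\sigma=1$. This expression is continuous on $X$. For $\sigma=\infty$ we put $E(t)=\{x\in\omega:|\bar u(x,t)|=\gamma\}$.

Let $C(t)$ be the closed convex cone of those $v\in X$ for which

- $(\mu,v)=0$;
- $(p,v)=\beta\|v\|$ if $\theta=0$;
- if $N(\bar u)=\gamma$, then $N'(v)\le0$ for $\sigma<\infty$, and $\bar u\cdot v\le0$ on $E(t)$ for $\sigma=\infty$.

The critical cone is $C_{\bar u}=\{v\in L^2(I;X):v(t)\in C(t)\text{ a.e.}\}$.

The curvature of $K$ is $q_K(t;v)=0$ if $m=0$. If $m>0$, it is

$$q_K(t;v)=\begin{cases}\displaystyle m\gamma^{1-\sigma}\Big[\int_{\{\bar u\ne0\}}|\bar u|^{\sigma-2}\Big(|v|^2+(\sigma-2)\frac{(\bar u\cdot v)^2}{|\bar u|^2}\Big)dx+c_\sigma\int_{\{\bar u=0\}}|v|^2dx\Big],&\sigma<\infty,\\[3mm] \displaystyle\frac1\gamma\int_\omega|\mu||v|^2dx,&\sigma=\infty,\end{cases}\tag{10}$$

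where $c_\sigma=\infty$ for $1<\sigma<2$, $c_2=1$, and $c_\sigma=0$ otherwise. For $v\in C(t)$ we set

$$q(t;v)=\alpha\|v\|^2+\frac\beta\theta\|v-(\lambda,v)\lambda\|^2+q_K(t;v),\tag{11}$$

omitting the middle term if $\theta=0$. Outside $C(t)$ we set $q(t;v)=\infty$. Finally,

$$\mathcal C(v)=\int_Iq(t;v(t))\,dt\qquad(v\in L^2(I;X)).$$

These formulas show that $q$ is jointly measurable, and convex and lower semicontinuous in $v$, with $q\ge q(t;0)=0$. For such integrands on a separable Hilbert space, supremum and integral can be interchanged [21]. With $q^*(t;\psi)=\sup_{v\in X}[(\psi,v)-\frac12q(t;v)]$, this means

$$\sup_{v\in L^2(I;X)}\Big[\int_I(\psi,v)\,dt-\tfrac12\mathcal C(v)\Big]=\int_Iq^*(t;\psi(t))\,dt\qquad\forall\psi\in L^2(I;X).\tag{12}$$

The next lemma is proved in the Appendix.

**Lemma 3.1.** *Fix $t\ge0$ and $v\in X$.*

(i) *If $\rho_k\downarrow0$ and $v_k\rightharpoonup v$ in $X$, then $\liminf2\rho_k^{-2}d(t,\bar u+\rho_kv_k)\ge q(t;v)$.*

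(ii) *There are $v_\rho\to v$ in $X$ with $\limsup_{\rho\downarrow0}2\rho^{-2}d(t,\bar u+\rho v_\rho)\le q(t;v)$.*

**Lemma 3.2.** *If $\mathcal C(v)<\infty$, there are $\rho_n\downarrow0$ and $u_n\in U_{\rm ad}$ such that $(u_n-\bar u)/\rho_n\to v$ in $L^2(I;X)$ and $\limsup2\rho_n^{-2}D(u_n)\le\mathcal C(v)$.*

*Proof.* Let $v_{\rho,n}(t)$ minimize $2\rho^{-2}d(t,\bar u+\rho\zeta)+n\|\zeta-v(t)\|^2$ over $\zeta\in X$. It is measurable, because $\bar u+\rho v_{\rho,n}$ is the image of $\bar u+\rho v+p/n$ under a fixed proximal map.

The minimal value is at most $n\|v(t)\|^2$. By Lemma 3.1(ii), its upper limit as $\rho\downarrow0$ is at most $q(t;v(t))$. By Fatou's lemma we can choose $\rho_n\downarrow0$ such that its integral is at most $\mathcal C(v)+1/n$. Take $u_n=\bar u+\rho_nv_{\rho_n,n}$. □

## 4. Second order analysis

In this section $\bar u$ is stationary. In Sections 4.1 and 4.2, $\sigma\in[1,\infty]$ is arbitrary.

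### 4.1. Case $\alpha>0$

**Theorem 4.1.** *Let $\alpha>0$. If $\bar u$ is a local minimizer, then $\mathcal Q(z_v)+\mathcal C(v)\ge0$ for all $v\in C_{\bar u}$. For any stationary $\bar u$ the following are equivalent.*

(a) *$\mathcal Q(z_v)+\mathcal C(v)>0$ for all $v\in C_{\bar u}\setminus\{0\}$.*

(b) *There are $\delta,\varepsilon>0$ such that*

$$J(u)\ge J(\bar u)+\frac\delta2\|u-\bar u\|^2_{L^2(I;X)}\tag{13}$$

*for all $u\in U_{\rm ad}$ with $\|u-\bar u\|_{L^2(I;X)}\le\varepsilon$.*

(c) *There are $\delta,\varepsilon>0$ such that (13) holds for all $u\in U_{\rm ad}$ with $\|y_u-\bar y\|_Q\le\varepsilon$.*

*Proof.* Suppose that (13) holds near $\bar u$ with some $\delta\ge0$. Lemmas 2.2 and 3.2 give $\mathcal Q(z_v)+\mathcal C(v)\ge\delta\|v\|_{L^2(I;X)}^2$. This proves the first assertion and (b)⇒(a). The implication (c)⇒(b) follows from (7).

Assume that (a) holds and (c) fails. Then there are $u_k\in U_{\rm ad}$ with

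$$\|y_{u_k}-\bar y\|_Q\le\frac1k,\qquad J(u_k)-J(\bar u)<\frac{\rho_k^2}{2k},\qquad\rho_k=\|u_k-\bar u\|_{L^2(I;X)}.$$

By (6) and (9), $\alpha\rho_k^2\le2D(u_k)\le\rho_k^2/k+C/k^2$, so $\rho_k\to0$. Along a subsequence, $v_k=(u_k-\bar u)/\rho_k\rightharpoonup v$ in $L^2(I;X)$.

For $\psi\in L^2(I;X)$ put $f_k=(\psi,v_k)-\rho_k^{-2}d(t,u_k)$. By (9), $f_k\le\|\psi\|^2/(2\alpha)$, and $v_k(t)$ is bounded along any subsequence with $f_k(t)\ge0$. Since $q^*\ge0$, Lemma 3.1(i) gives $\limsup f_k(t)\le q^*(t;\psi(t))$. Fatou's lemma, (12) and the Fenchel–Moreau theorem yield

$$\mathcal C(v)\le\liminf2\rho_k^{-2}D(u_k).$$

By (3), the integrand of $\mathcal Q$ is a nonnegative quadratic form for $t\ge T$ if $T$ is large. By the Aubin–Lions lemma, $z_{v_k}\to z_v$ in $L^2(0,T;H)$. Hence $\mathcal Q(z_v)\le\liminf\mathcal Q(z_{v_k})$. Lemma 2.2 now gives

$$\mathcal Q(z_v)+\max\{\alpha,\mathcal C(v)\}\le0.$$

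Thus $v\in C_{\bar u}$, and (a) forces $v=0$. But then $\alpha\le0$, a contradiction. □

For $\sigma\in\{2,\infty\}$, the form $\mathcal Q(z_v)+\mathcal C(v)$ is the second derivative of the Lagrangian in [10]. For $\sigma=1$ it exceeds the form used there by $\int_Iq_K\,dt$.

### 4.2. Case $\alpha=0$

Now $\beta>0$. The switching function is $s(t)=\|p(t)\|-\beta$. Throughout this subsection we assume

$$s\text{ is continuously differentiable in a neighborhood of }Z=\{t\ge0:s(t)=0\}.\tag{H}$$

For example, (H) holds at every stationary control if $y_0\in V$, $f_0\in L^2(Q)$, and $y_d:[0,\infty)\to L^2(\Omega)^2$ is locally Hölder continuous. Indeed, $\bar u$ is bounded in $X$ and has compact support, as shown below, so $\bar y\in H^1(I;H)$. By (3), $\bar\varphi$ then solves a backward Stokes equation whose right hand side is locally Hölder continuous in $H$. Hence $\bar\varphi\in C^1([0,\infty);H)$ by [20, Section 4.3].

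The set $Z$ is compact. We split it into the compact set $Z_0=\{t\in Z:s'(t)=0\}$ of degenerate zeros and the set $Z_1=Z\setminus Z_0$, whose points are isolated in $Z$.

Fix $T>1$ with $\|p(t)\|\le\beta/4$ for $t\ge T-1$. Choose a smooth $\vartheta:[0,\infty)\to[0,1]$ that vanishes on $[0,\beta/4]$ and equals $1$ on $[\beta/2,\infty)$. Define

$$e=-\vartheta(\|p\|)\frac{\bar\varphi}{\|p\|}\in V^{2,1},\qquad b=P(\chi_\omega e)\in H^1(I;H).$$

On the compact set of times where $\|p\|\ge\beta/2$, we have $e=p/\|p\|$ in $\omega$, and $h=\gamma/N(e)$ is continuous and positive. By (8),

$$d(t,u)=\gamma m+\beta\|u\|-(p,u)\qquad(u\in K).\tag{14}$$

Taking $u=\bar u$ and $u=he$ shows the following.

- If $s<0$, then $m=0$ and $\bar u=0$.
- If $s=0$, then $m=0$ and $\bar u=\theta e$ with $0\le\theta\le h$.
- If $s>0$, then $hs\le\gamma m\le\theta s$ and $N(\bar u)=\gamma$.

Let $M=1+2\gamma\beta^{-1}\sup_t\|p(t)\|_{L^{\sigma'}(\omega)}$. By (14), $\theta<M/2$, and $d(t,u)\ge\beta\|u\|/2$ if $\|u\|>M$ or $t\ge T$. For $u\in U_{\rm ad}$, let $\hat u(t)=u(t)$ if $\|u(t)\|\le M$ and $t<T$, and let $\hat u(t)=\bar u(t)$ otherwise. Then

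$$D(\hat u)\le D(u),\qquad\|u-\hat u\|_{L^1(I;X)}\le CD(u).\tag{15}$$

We enlarge the critical cone by directions that shift finitely many junction times. At $\tau\in Z$, a number $c>0$ is *allowed* if $\tau$ is an endpoint of an open interval on which $s<0$. A number $c<0$ is allowed if $\tau$ is an endpoint of an open interval on which $s>0$. Zero is always allowed. The convex cone $\widehat C$ and the extension of $\mathcal C$ to it are given by

$$v=v_0+\sum_{\tau\in Z}c_\tau e(\tau)\delta_\tau,\qquad\mathcal C(v)=\mathcal C(v_0)+\sum_{\tau\in Z}\frac{|s'(\tau)|}{h(\tau)}c_\tau^2,\tag{16}$$

where $v_0\in C_{\bar u}$, all $c_\tau$ are allowed, and only finitely many are nonzero. Note that $v_0=0$ where $s<0$.

For $\kappa\in\mathbb R$ put

$$\mathcal Q_\kappa(z)=\mathcal Q(z)-\kappa\|z\|_Q^2,\qquad R_\kappa(t)=\int_\Omega\big((1-\kappa)|b|^2+2(b\cdot\nabla)\bar\varphi\cdot b\big)\,dx.$$

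The function $R_\kappa$ is continuous. For $t_0\in Z_0$ define

$$\Lambda(t_0)=\lim_{\delta\downarrow0}\Lambda_\delta(t_0)\in[0,\infty],\qquad\Lambda_\delta(t_0)=\inf_u\frac{2D(u)}{\int_I\big(\int_0^t(e,u-\bar u)\,d\tau\big)^2dt}.\tag{17}$$

The infimum is over those $u\in U_{\rm ad}$ that equal $\bar u$ for $|t-t_0|>\delta$, satisfy $\int_I(e,u-\bar u)\,dt=0$, and give a nonzero denominator. We set $\inf\emptyset=\infty$. The number $\Lambda(t_0)$ depends only on $p$ and $\bar u$ near $t_0$, and its definition involves no differential equation.

Our second order conditions are

$$\mathcal Q(z_v)+\mathcal C(v)\ge\kappa\|z_v\|_Q^2\qquad\forall v\in\widehat C,\tag{18}$$

$$R_\kappa(t)+\Lambda(t)\ge0\qquad\forall t\in Z_0.\tag{19}$$

We need three lemmas. The first is proved in the Appendix.

**Lemma 4.2.** *Let $t\ge0$ and $u\in K$ with $\|u\|\le M$. Put $v=u-\bar u(t)$, $a=(e,v)$, $w=v-ae$ and $d=d(t,u)$. The following hold with constants independent of $t$ and $u$.*

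(a) *$\|w\|^2+|s|a^2\le Cd$.*

(b) *In a punctured neighborhood of each $\tau\in Z_1$ we have $\|v\|\le C(d/|s|+\xi(t)\sqrt d)$, where $\xi$ is square integrable and independent of $u$.*

(c) *If $t\to\tau\in Z$ with $s(t)>0$, then $\bar u(t)\to h(\tau)e(\tau)$ in $X$ and $\gamma m(t)/s(t)\to h(\tau)$.*

(d) *If $N(\bar u(t))=\gamma$, then $a_+^2\le Cd$ for $\sigma<\infty$, and $|E(t)|a_+^2\le Cd$ for $\sigma=\infty$.*

Part (a) and Lemma 3.1(ii) imply

$$\|v-(e,v)e\|^2\le Cq(t;v)\qquad\forall v\in X.\tag{20}$$

Let $v$ be the sum of a function in $L^2(0,T;X)$, extended by zero, and finitely many impulses $c\,e(\tau)\delta_\tau$ with $\tau\in Z$. Its *Goh variables* are the measure $a=(e,v)$, the primitive $A(t)=a([0,t])$, and the function $w=v-ae\in L^2(0,T;X)$.

**Lemma 4.3.** *There is a compact linear operator $\mathcal K:L^2(0,T)\times L^2(0,T;X)\to\mathcal H$ such that, for all such $v$,*

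$$z_v=Ab+\mathcal K(A,w),\qquad\|A\|_{L^2(0,T)}\le C\|z_v\|_Q.$$

*Proof.* If $\phi\in H^1(I)$ vanishes on $[T,\infty)$, then

$$-\int_0^TA\phi'\,dt=\langle v,\phi e\rangle=(z_v,L^*(\phi e))_Q\le C\|z_v\|_Q\|\phi'\|_{L^2(0,T)}.$$

This proves the estimate. Write $L^*\psi=-\partial_t\psi+\mathcal A\psi$. Integration by parts in (4) gives

$$(z_v-Ab,L^*\psi)_Q=\int_0^T(w,\psi)\,dt-\int_0^TA\big[(\mathcal A\psi,b)_\Omega+(\psi,b')_\Omega\big]dt.$$

The right hand side defines $\mathcal K$. We show that its adjoint is compact.

The space $V^{2,1}$ embeds compactly in $C([0,T];H)$ and in $L^{8/3}(0,T;V)$. So only the map $\psi\mapsto(\mathcal A\psi,b)_\Omega\in L^2(0,T)$ needs attention. For $\tilde b\in C([0,T];V)$,

$$|(\mathcal A\psi,\tilde b)_\Omega|\le C(1+\|\bar y\|_{L^4(\Omega)})\|\psi\|_V\|\tilde b\|_V.$$

Since $\bar y\in L^8(I;L^4)$, the corresponding map is compact. The function $b$ is a limit of such $\tilde b$ in $C([0,T];H)$, and $\mathcal A:V^{2,1}\to\mathcal H$ is bounded. Hence these maps converge in operator norm. □

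We will use the following consequence. Suppose that $(A_k,w_k)\rightharpoonup(A,w)$ and that $|A_k-A|^2dt$ converges weakly$^*$ to a measure $\mathfrak a$ on $[0,T]$. Then $z_k=A_kb+\mathcal K(A_k,w_k)$ converges weakly to $z=Ab+\mathcal K(A,w)$, and

$$\mathcal Q_\kappa(z_k)\to\mathcal Q_\kappa(z)+\int_{[0,T]}R_\kappa\,d\mathfrak a.\tag{21}$$

The third lemma says that at a degenerate zero an impulse of a given sign is either asymptotically free of cost or excluded by an integrable bound. Let $Z^\pm$ be the set of $t_0\in Z_0$ for which there are $v_n\in\widehat C$, with supports shrinking to $t_0$, such that $\mathcal C(v_n)\to0$ and $\pm(e,v_n)$ are probability measures. By (20), the corresponding $w_n$ tend to zero in $L^2(0,T;X)$. We put $Z^*=Z^+\cap Z^-$.

**Lemma 4.4.** *If $t_0\in Z_0\setminus Z^\pm$, there is an integrable function $G$ such that, in the notation of Lemma 4.2, $a_\pm^2\le G(t)d$ for almost all $t$ near $t_0$ and all $u\in K$ with $\|u\|\le M$.*

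*Proof.* Suppose that points with $s>0$ accumulate at $t_0$. Between such a point and $t_0$ lies an endpoint $\tau$ of a component of $\{s>0\}$. The impulse $-e(\tau)\delta_\tau$ is allowed, and its cost $|s'(\tau)|/h(\tau)$ tends to zero as $\tau\to t_0$. Hence $t_0\in Z^-$.

The same conclusion holds if $Z\cap\{\theta>0\}$ has positive measure in every neighborhood of $t_0$, because $q(t;-e)=0$ on this set. Thus, if $t_0\notin Z^-$, then $\bar u=0$ almost everywhere near $t_0$. There (14) gives $d\ge\beta a_-\ge\beta a_-^2/M$.

Now let $t_0\notin Z^+$. The same argument, with the sets $\{s<0\}$ and $Z\cap\{\theta<h\}$, shows that $N(\bar u)=\gamma$ almost everywhere near $t_0$. Lemma 4.2(d) finishes the proof if $\sigma<\infty$. For $\sigma=\infty$ it remains to show that $1/|E|$ is integrable near $t_0$.

Suppose it is not. The field $\zeta=\bar u\chi_{\omega\setminus E}$ belongs to $C(t)$ and has $q_K(t;\zeta)=0$. Since $\|\zeta-\bar u\|^2=\gamma^2|E|$ and $\theta\ge h$,

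$$q(t;\zeta)\le C|E|,\qquad(e,\zeta)\ge\beta h/\|p\|-\gamma|E|^{1/2}.$$

For a small fixed $\epsilon_0>0$ we therefore have $(e,\zeta)\ge c>0$ on $S=\{t:|t-t_0|<\delta,\ |E(t)|\le\epsilon_0\}$, for all small $\delta$. Moreover $k_\epsilon=\int_S(|E|+\epsilon)^{-1}dt\to\infty$ as $\epsilon\downarrow0$. The direction

$$v=\frac{\chi_S}{k_\epsilon(|E|+\epsilon)}\,\frac\zeta{(e,\zeta)}$$

belongs to $C_{\bar u}$ and satisfies $\mathcal C(v)\le C/k_\epsilon$, and $(e,v)$ is a probability density. Since $\delta$ is arbitrary, $t_0\in Z^+$, a contradiction. □

**Theorem 4.5.** *Let $\alpha=0$, let $\bar u$ be stationary and satisfy (H), and let $\kappa\in\mathbb R$. Suppose that*

$$J(u)\ge J(\bar u)+\frac\kappa2\|y_u-\bar y\|_Q^2\tag{22}$$

*for all $u\in U_{\rm ad}$ with $\|u-\bar u\|_{L^2(I;X)}$ small. Then (18) and (19) hold. In particular, they hold with $\kappa=0$ if $\bar u$ is a local minimizer.*

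*Proof.* Let $u_n\to\bar u$ in $L^2(I;X)$ and $v_n=(u_n-\bar u)/\rho_n$, and suppose that $z_{v_n}$ is bounded. Lemma 2.2 and (22) give

$$\liminf\big[2\rho_n^{-2}D(u_n)+\mathcal Q_\kappa(z_{v_n})\big]\ge0.\tag{23}$$

Let $v$ be as in (16) with $\mathcal C(v)<\infty$, and take $u_n,\rho_n$ from Lemma 3.2 for $v_0$. For each $c_\tau\ne0$, choose an interval of length $\rho_n|c_\tau|/h(\tau)$ with endpoint $\tau$ on which $c_\tau s<0$. These intervals are disjoint for large $n$. On them, replace $u_n$ by $he$ if $c_\tau>0$ and by $0$ if $c_\tau<0$.

By (14), $d(t,u_n)$ equals $h|s|$ or $\gamma m$ there. By Lemma 4.2(c), each interval contributes $|s'(\tau)|c_\tau^2/h(\tau)+o(1)$ to $2\rho_n^{-2}D(u_n)$. The unit ball of $V^{2,1}$ is bounded and equicontinuous as a set of $X$-valued functions. Hence $\langle v_n,\psi\rangle\to\langle v,\psi\rangle$ uniformly on it, that is, $z_{v_n}\to z_v$. Now (23) gives (18).

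Let $t_0\in Z_0$ with $\Lambda(t_0)<\infty$. Choose competitors $u_n$ in (17), with $\delta_n\to0$, whose quotients tend to $\Lambda(t_0)$. Denote the denominators by $\rho_n^2$. Since $(e,u_n-\bar u)$ is uniformly bounded, $\rho_n\to0$.

Put $v_n=(\hat u_n-\bar u)/\rho_n$. By (15), $A_n$ differs uniformly by $O(\rho_n)$ from a unit vector of $L^2(0,T)$ whose support shrinks to $t_0$. By Lemma 4.2(a), $w_n$ is bounded, and its support also shrinks to $t_0$. So $(A_n,w_n)\rightharpoonup0$, and (21) gives $\mathcal Q_\kappa(z_{v_n})\to R_\kappa(t_0)$. Applying (23) to $\hat u_n$ proves (19). □

The main step towards the converse is that the directions (16) account for all weak limits of the linearized states.

**Lemma 4.6.** *Let $u_k=\hat u_k\in U_{\rm ad}$ and $\rho_k\downarrow0$. Put $v_k=(u_k-\bar u)/\rho_k$ and $d_k=\rho_k^{-2}d(t,u_k)$. Assume that $z_{v_k}\rightharpoonup z$ in $\mathcal H$ and that $d_k\,dt$ converges weakly$^*$ to a measure $\mathfrak d$ on $[0,T]$. Then, for every finite set $F\subset Z^*$, there are $v^n\in\widehat C$ with*

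$$z_{v^n}\to z\ \text{ in }\mathcal H,\qquad\limsup\mathcal C(v^n)\le2\mathfrak d([0,T]\setminus F).$$

*Proof.* *Step I: duality.* For $\psi\in V^{2,1}$ put $\pi=(e,\psi)\in H^1(I)$. By (12),

$$\mathcal C^*(\psi):=\sup_{v\in\widehat C}\big[\langle v,\psi\rangle-\tfrac12\mathcal C(v)\big]=\int_Iq^*(t;\psi)\,dt+\sum_{\tau\in Z}j_\tau(\pi(\tau)),$$

where $j_\tau(x)\ge0$ is the supremum of $cx-|s'(\tau)|c^2/(2h(\tau))$ over the allowed $c$.

The function $\zeta\mapsto\inf\{\frac12\mathcal C(v):v\in\widehat C,\ z_v=\zeta\}$ is convex and nonnegative on $\mathcal H$, and it vanishes at $0$. Its lower semicontinuous envelope is therefore its biconjugate. By Lemma 2.1 it suffices to prove

$$(z,L^*\psi)_Q-\mathfrak d([0,T])\le\mathcal C^*(\psi)-\mathfrak d(F)\tag{24}$$

whenever $\mathcal C^*(\psi)<\infty$.

*Step II: truncation.* Testing $\mathcal C^*(\psi)$ with large multiples of the sequences that define $Z^\pm$ shows that $\pm\pi\le0$ on $Z^\pm$. Put

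$$\pi^\epsilon=\max\{-\epsilon,\min\{\pi,\epsilon\}\},\qquad\psi_\epsilon=\psi-\pi^\epsilon e.$$

Since $\pi'=0$ almost everywhere on $\{\pi=0\}$, we have $\pi^\epsilon\to0$ in $H^1(I)$. Hence $\psi_\epsilon\to\psi$ in $V^{2,1}$.

Let $r_\epsilon=\pi^\epsilon/\pi$, with $r_\epsilon=0$ where $\pi=0$. Then $0\le r_\epsilon\le1$ and $r_\epsilon\to0$ pointwise. Convexity and (20) give

$$q^*(t;\psi_\epsilon)\le q^*(t;\psi)+r_\epsilon q^*(t;\psi-\pi e)\le q^*(t;\psi)+Cr_\epsilon\|\psi\|^2.$$

Near $Z$ we have $(e,\psi_\epsilon)=\pi-\pi^\epsilon$, so the terms $j_\tau$ do not increase. Thus $\limsup\mathcal C^*(\psi_\epsilon)\le\mathcal C^*(\psi)$, and it suffices to prove (24) for $\psi_\epsilon$.

We may therefore assume that each $t_0\in Z_0$ satisfies one of the following:

- $\pi=0$ near $t_0$;
- $\pi\ge0$ near $t_0$, and $t_0\notin Z^+$;
- $\pi\le0$ near $t_0$, and $t_0\notin Z^-$.

In particular, $\pi=0$ near $F$. Let $a_k,A_k,w_k$ be the Goh variables of $v_k$. By Lemma 4.4 and the compactness of $Z_0$, there are an open set $O\supset Z_0$ and an integrable $G$ with

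$$\pi a_k\le(Gd_k)^{1/2}\tag{25}$$

almost everywhere in $O$. The set $Z\setminus O$ is a finite subset of $Z_1$.

The left hand side of (24) is the limit of $\int_0^Tf_k\,dt$, where

$$f_k=(\psi,v_k)-d_k=\pi a_k+(\psi,w_k)-d_k.$$

For small $\delta$ we split $[0,T]$ into the open $\delta$-neighborhoods of the points of $F$ and of $Z\setminus O$, and the remaining set $S$. On the neighborhoods of $F$ we have $\pi=0$, and $w_k$ is bounded in $L^2$ by Lemma 4.2(a). Their contribution to the upper limit is at most $C\sqrt\delta-\mathfrak d(F)$.

*Step III: the set $S$.* On $S\setminus O$ the function $|s|$ has a positive lower bound. By Lemma 4.2(a), (25) holds on all of $S$ after enlarging $G$. Hence $f_k\le C(1+G)$ on $S$.

Let $S_0=S\cap Z\cap\{\pi=0\}$. For almost every $t\in S\setminus S_0$, the sequence $v_k(t)$ is bounded along any subsequence with $f_k(t)\ge0$. Indeed, (25) and Lemma 4.2(a) then bound $d_k$, $w_k$, $|s|a_k^2$ and $|\pi a_k|$, and one of $s(t)$, $\pi(t)$ is nonzero. Lemma 3.1(i) and Fatou's lemma give

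$$\limsup\int_{S\setminus S_0}f_k\,dt\le\int_{S\setminus S_0}q^*(t;\psi)\,dt.$$

On $S_0$ we have $\rho_kw_k=u_k-(e,u_k)e$ and $\rho_k^2d_k=\beta(\|u_k\|-(e,u_k))$. It follows that $\beta\|w_k\|^2\le2\|u_k\|d_k$, and so

$$f_k\le\frac{\|\psi\|^2}{2\beta}\|u_k\|=\frac{\|\psi\|^2}{2\beta}\Big(\theta+\rho_ka_k+\frac{\rho_k^2d_k}\beta\Big).$$

The functions $\rho_ka_k$ are uniformly bounded, and their primitives $\rho_kA_k$ tend to zero in $L^2(0,T)$ by Lemma 4.3. Hence $\rho_ka_k\rightharpoonup0$, and the integral of the right hand side tends to $\int_{S_0}\theta\|\psi\|^2/(2\beta)\,dt$.

We claim that $\theta\|\psi\|^2/(2\beta)\le q^*(t;\psi)$ on $S_0$. We may assume $\theta>0$. For bounded $\zeta\in X$ and large $l$, the field $v=\zeta-l\bar u$ belongs to $C(t)$. It satisfies $q(t;v)\le\beta\|\zeta\|^2/\theta$ and $(\psi,v)=(\psi,\zeta)$. Taking the supremum over $\zeta$ proves the claim. Altogether,

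$$\limsup\int_Sf_k\,dt\le\int_Iq^*(t;\psi)\,dt.$$

*Step IV: a point $\tau\in Z\setminus O$.* For $l\rho_k\le|t-\tau|<\delta$ we have $|s|\ge cl\rho_k$. Lemma 4.2(b) gives $\|v_k\|\le C(d_k/l+\xi\sqrt{d_k})$ there. We fix $l$ so large that this implies $f_k\le C\xi^2$. The integral of this bound tends to zero with $\delta$.

Now let $t=\tau+\rho_kr$ with $0<|r|<l$ and $t\ge0$. By (14),

$$\rho_kf_k\le\frac{(\|p+\rho_k\psi\|-\beta)_+}{\rho_k}\|u_k\|-\frac{\gamma m}{\rho_k}-(\psi,\bar u).$$

The right hand side is uniformly bounded above. For fixed $r$,

$$\rho_k^{-1}(\|p+\rho_k\psi\|-\beta)\to s'(\tau)r+\pi(\tau).$$

Along a subsequence with $f_k\ge0$ we have $d(t,u_k)\le C\rho_k$. By Lemma 4.2(a) and (c), the distance from $u_k(t)$ to $\mathbb Re(\tau)$ then tends to zero. Since $K$ is closed, $\limsup\|u_k(t)\|\le h(\tau)$ along that subsequence. With $h,s',\pi$ evaluated at $\tau$, Lemma 4.2(c) yields

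$$\limsup\rho_kf_k\le h\big[(s'r+\pi)_+-(s'r)_+-\pi\chi_{\{s'r>0\}}\big]=h\,(|\pi|-|s'r|)_+\chi_{\{\pi s'r<0\}}.$$

The bound is nonnegative, so it holds for the whole sequence.

If $c=h\pi/|s'|$ is allowed at $\tau$, the integral of this bound in $r$ is at most $h\pi^2/(2|s'|)=j_\tau(\pi)$. Otherwise $\tau=0$, only $r>0$ occurs, and the integral vanishes. By Fatou's lemma, the interval $|t-\tau|<l\rho_k$ contributes at most $j_\tau(\pi(\tau))$.

Adding all contributions and letting $\delta\downarrow0$ proves (24). □

**Theorem 4.7.** *Let $\alpha=0$, and let $\bar u$ be stationary and satisfy (H). Assume that (18) and (19) hold for some $\kappa\in\mathbb R$. Then for every $\kappa'<\kappa$ there is $\varepsilon>0$ such that*

$$J(u)\ge J(\bar u)+\frac{\kappa'}2\|y_u-\bar y\|_Q^2\qquad\text{for all }u\in U_{\rm ad}\text{ with }\|y_u-\bar y\|_Q\le\varepsilon.$$

*Proof.* *Step I: limit objects.* Suppose that $u_k$ violates the inequality and that $\rho_k=\|y_{u_k}-\bar y\|_Q\to0$. By (6), $\rho_k>0$ and $D(u_k)\le C\rho_k^2$. By (15), $u_k-\bar u$ is bounded in $L^1(I;X)$, and therefore in the norm $\|\cdot\|_*$.

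Put $v_k=(\hat u_k-\bar u)/\rho_k$ and $d_k=\rho_k^{-2}d(t,\hat u_k)$. From (7) and (15),

$$\|z_{v_k}-(y_{u_k}-\bar y)/\rho_k\|_Q\to0.$$

By Lemmas 4.2(a) and 4.3, $(A_k,w_k)$ is bounded. We pass to a subsequence for which (21) applies and $d_k\,dt$ converges weakly$^*$ to a measure $\mathfrak d$. Then (6) gives

$$2\mathfrak d([0,T])+\mathcal Q_\kappa(z)+\int R_\kappa\,d\mathfrak a\le\kappa'-\kappa.$$

By Lemma 4.6 and (18), it follows that

$$2\mathfrak d(F)+\int R_\kappa\,d\mathfrak a\le\kappa'-\kappa<0\qquad\text{for every finite }F\subset Z^*.\tag{26}$$

*Step II: the support of $\mathfrak a$ lies in $Z^*$.* Near each $t_0\notin Z^*$, one of the sequences $(a_k)_+$, $(a_k)_-$ is bounded in $L^1$. This follows from Lemma 4.2(a) if $t_0\notin Z$, and from Lemma 4.4 if $t_0\in Z_0$. If $t_0\in Z_1$, we use $|a_k|\le2M/\rho_k$ for $|t-t_0|\le\rho_k$. On the rest of a neighborhood, Lemma 4.2(b) gives $|a_k|\le C(d_k+\xi\sqrt{d_k})$.

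Near $t_0$, the function $A_k$ is thus the sum of a uniformly bounded monotone function and a monotone function bounded in $L^2$. Both are uniformly bounded on a smaller neighborhood. At the endpoints of $[0,T]$ we use here that $A_k(0)=0$ and that $a_k=0$ near $T$. By Helly's theorem, $A_k\to A$ in $L^2$ near $t_0$.

*Step III: $R_\kappa(t_0)\ge0$ at every accumulation point $t_0$ of $Z^*$.* Take $t_1<t_2$ in $Z^*$. Add a sequence from the definition of $Z^+$ at $t_1$ to one from the definition of $Z^-$ at $t_2$. The costs of the sums tend to zero, and their Goh variables $(A,w)$ converge strongly to $(\chi_{(t_1,t_2)},0)$. By (18) and Lemma 4.3,

$$\mathcal Q_\kappa(\tilde Ab+\mathcal K(\tilde A,0))\ge0\qquad\text{for }\tilde A=(t_2-t_1)^{-1/2}\chi_{(t_1,t_2)}.$$

Let $t_1,t_2\to t_0$ and apply (21).

*Step IV: $2\mathfrak d(\{t_0\})\ge\Lambda(t_0)\mathfrak a(\{t_0\})$ for $t_0\in Z_0$.* For small $\delta$ let

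$$\epsilon_{k,\delta}=\int_{\delta\le|t-t_0|\le2\delta}A_k^2\,dt.$$

Since $A_k^2dt$ converges weakly$^*$ to $A^2dt+\mathfrak a$, we have $\lim_{\delta\downarrow0}\limsup_k\epsilon_{k,\delta}=0$. Choose $t^-<t_0<t^+$ with $\delta\le|t^\pm-t_0|\le2\delta$ and $\delta A_k(t^\pm)^2\le\epsilon_{k,\delta}$. If $t_0=0$, take $t^-=0$ instead.

There is a measurable set $S\subset(t^-,t^+)$ on which $a_k$ has one sign and

$$\int_Sa_k\,dt=A_k(t^+)-A_k(t^-).$$

Let $\tilde u_k=\hat u_k$ on $(t^-,t^+)\setminus S$, and $\tilde u_k=\bar u$ elsewhere. The primitive $\tilde A_k$ associated with $(\tilde u_k-\bar u)/\rho_k$ vanishes outside $(t^-,t^+)$. On this interval, $A_k-\tilde A_k$ runs monotonically from $A_k(t^-)$ to $A_k(t^+)$. Hence

$$\|\tilde A_k\|_{L^2}\ge\Big(\int_{|t-t_0|<\delta}A_k^2\,dt\Big)^{1/2}-(2\epsilon_{k,\delta})^{1/2}.$$

On the other hand, (17) gives

$$\Lambda_{2\delta}(t_0)\|\tilde A_k\|_{L^2}^2\le2\int_{|t-t_0|\le2\delta}d_k\,dt.$$

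The claim follows by letting first $k\to\infty$ and then $\delta\downarrow0$.

*Step V: conclusion.* By Step III, the set $Y=\{t\in Z^*:R_\kappa(t)<0\}$ consists of isolated points of $Z^*$, so it is countable. Let $F$ increase to $Y$ in (26). Steps II and IV give

$$0>2\mathfrak d(Y)+\int R_\kappa\,d\mathfrak a\ge\sum_{t\in Y}\big(\Lambda(t)+R_\kappa(t)\big)\mathfrak a(\{t\}).$$

This contradicts (19). □

**Corollary 4.8.** *Let $\alpha=0$, and let $\bar u$ be stationary and satisfy (H). The following are equivalent.*

(a) *Conditions (18) and (19) hold for some $\kappa>0$.*

(b) *For some $\kappa>0$, (22) holds for all $u\in U_{\rm ad}$ with $\|u-\bar u\|_{L^2(I;X)}$ small.*

(c) *For some $\kappa>0$, (22) holds for all $u\in U_{\rm ad}$ with $\|y_u-\bar y\|_Q$ small.*

*The supremum of the admissible $\kappa$ is the same in all three statements. If $R_0>0$ on $Z_0$, the statements are also equivalent to the validity of (18) alone for some $\kappa>0$. This is always the case if $\omega=\Omega$.*

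*Proof.* The equivalence and the equality of the suprema follow from Theorems 4.5 and 4.7 and from (7). If $R_0>0$ on the compact set $Z_0$, then (19) holds for small $\kappa>0$, because $\Lambda\ge0$. If $\omega=\Omega$, then $b=-\bar\varphi/\beta$ on $Z$. Since $\int_\Omega(\bar\varphi\cdot\nabla)\bar\varphi\cdot\bar\varphi\,dx=0$, we get $R_0=1$ on $Z$. □

The inequality $R_0>0$ is the strengthened Kelley condition for (P). For $\omega=\Omega$ it is thus a consequence of the energy conservation of the nonlinearity. For general $\omega$, the proof of Theorem 4.7 uses (19) only at the isolated points of $Z^*$, of which there are at most countably many.

### 4.3. An example for $\sigma=1$

**Proposition 4.9.** *There is a problem with $\sigma=1$, $\alpha>0$ and $\beta=0$ that has a strict local minimizer $\bar u$ and a direction $v\in C_{\bar u}$ with*

$$J''(\bar u)v^2=\mathcal Q(z_v)+\alpha\|v\|^2_{L^2(I;X)}<0.$$

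*Proof.* Let $\Omega$ be the unit disc. We will arrange that $\bar y=0$, so that $L^*$ is the backward Stokes operator. Define $z^0\in\mathcal H$ by $(z^0,L^*\psi)_Q=\int_0^1\psi_2(0,t)\,dt$. This is the Stokes flow driven by a point force at the origin.

In polar coordinates $(\varrho,\phi)$, the Stokes eigenfields of the disc have the stream functions $(J_n(k\varrho)-\varrho^nJ_n(k))\cos n\phi$ and their sine counterparts. Here $J_n$ are the Bessel functions, $k>0$, and $J_{n+1}(k)=0$. The second velocity component at the origin is nonzero exactly for the cosine fields with $n=1$. Hence, after normalization, $z^0(t)$ converges in $H$ to one such field $\zeta$ as $t\to\infty$.

The vorticity of $\zeta$ is a multiple of $J_1(k\varrho)\cos\phi$. Since $J_1(k)\ne0$, the curl of $(\zeta\cdot\nabla)\zeta$ is a nonzero multiple of $\partial_{x_2}(J_1(k\varrho)\cos\phi)$, so it does not vanish identically. Consequently there is a smooth solenoidal field $\Phi_0$, compactly supported in $(\Omega\setminus\{0\})\times I$, with

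$$\int_Q(z^0\cdot\nabla)\Phi_0\cdot z^0\,dx\,dt<0.$$

Let $\Phi_1\in C_c^\infty(\Omega)^2$ be solenoidal and equal to $(1,0)$ near the origin. Put $\bar\varphi=l\Phi_0+\exp(-t)\Phi_1$, with $l$ so large that $\mathcal Q(z^0)<0$. Fix $T>1$ with $2|\nabla\bar\varphi|\le1$ for $t\ge T$.

Let $\omega$ be the disc of small radius $\epsilon$ about the origin, and set

$$\begin{gathered}\alpha=\epsilon^{5/2},\qquad\bar u=-\min\{\exp(-t)/\alpha,\ \gamma/|\omega|\}\,(1,0),\\ y_0=0,\qquad f_0=-\chi_\omega\bar u,\qquad y_d=\partial_t\bar\varphi+\nu\Delta\bar\varphi.\end{gathered}$$

Then (2) holds, $\bar y=0$, and $\bar\varphi$ is the adjoint state. The control $\bar u$ is stationary, with $m=(\exp(-t)-\alpha\gamma/|\omega|)_+$. For small $\gamma$ and $t\le T$,

$$C(t)=\Big\{v:\int_\omega v_1\,dx=0\Big\},\qquad q_K(t;v)=\frac{m|\omega|}\gamma\|v_2\|^2.$$

Since $H^2(\Omega)\subset C^{1/2}(\bar\Omega)$, a function $v_1$ with mean zero satisfies $|\int_\omega v_1\psi_1\,dx|\le C\epsilon^{3/2}\|v_1\|\|\psi\|_{H^2}$. Moreover, the restriction of $z_v$ to $(0,T)$ depends only on that of $v$. For $v\in C_{\bar u}$ we obtain

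$$\mathcal Q(z_v)\ge-C\int_0^T\big(\epsilon^3\|v_1\|^2+\|v_2\|^2\big)dt,$$

with $C$ independent of $\epsilon$ and $\gamma$. Choosing first $\epsilon$ and then $\gamma$ small gives $\mathcal Q(z_v)+\mathcal C(v)\ge\frac\alpha2\|v\|^2_{L^2(I;X)}$. By Theorem 4.1, $\bar u$ is a strict local minimizer.

The direction $v=(0,\chi_{(0,1)}(t)/|\omega|)$ is critical. It satisfies $\|z_v-z^0\|_Q\le C\epsilon^{1/2}$ and $\alpha\|v\|^2_{L^2(I;X)}\le\epsilon^{1/2}$. Hence $J''(\bar u)v^2<0$ for small $\epsilon$. □

The first assertion of [10, Theorem 4.11] therefore needs the term (10). Its proof evaluates $|\bar u+\rho v|$ as if $v$ were pointwise parallel to $\bar u$, which is legitimate for the scalar controls of [9]. The sufficient condition of that theorem remains valid and follows from Theorem 4.1.

## 5. Appendix

*Proof of Lemma 3.1.* If $\theta>0$ and $v$ ranges over a bounded set, then $u=\bar u+\rho v$ satisfies

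$$\frac{\|u\|-(\lambda,u)}{\rho^2}=\frac{\|v-(\lambda,v)\lambda\|^2}{2\theta+O(\rho)}.$$

This settles the second term of (9) in both parts when $\theta>0$. The first term is immediate.

For the third term and $\sigma<\infty$, put $\ell=m\gamma^{1-\sigma}$ and

$$B(x,\zeta)=\frac\ell\sigma\big(|\bar u(x)+\zeta|^\sigma-|\bar u(x)|^\sigma\big)-\mu(x)\cdot\zeta.$$

This function is convex and nonnegative. For $u\in K$ we have $(\mu,\bar u-u)\ge\int_\omega B(u-\bar u)\,dx$. Let $\omega_n=\{|v|\le n,\ |\bar u|\ge1/n\}$. On $\omega_n$, both $\rho^{-1}\nabla_\zeta B(\rho v)$ and $2\rho^{-2}B(\rho v)$ converge uniformly as $\rho\downarrow0$. The second limit is $\ell$ times the first integrand in (10).

For $\sigma=\infty$ we use instead

$$(\mu,\bar u-u)=\frac1{2\gamma}\int_\omega|\mu|\big(|u-\bar u|^2+\gamma^2-|u|^2\big)dx.\tag{27}$$

(i) We may assume that the quotients are bounded. Then $\bar u+\rho_kv_k\in K$, and (9) gives $|(\mu,v_k)|\le C\rho_k$. If $\theta=0$, it also gives $\beta\|v_k\|-(p,v_k)\le C\rho_k$. The last condition in the definition of $C(t)$ holds for $v_k$ and is weakly closed. Hence $v\in C(t)$.

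It remains to bound the third term when $m>0$. For $\sigma=\infty$, use (27) and weak lower semicontinuity. For $\sigma<\infty$, integrate

$$B(\rho_kv_k)\ge B(\rho_kv)+\rho_k\nabla_\zeta B(\rho_kv)\cdot(v_k-v)$$

over $\omega_n$ and divide by $\rho_k^2/2$. Letting $k\to\infty$ and then $n\to\infty$ gives the first integral in (10). For $1<\sigma\le2$, on $\{\bar u=0\}$ we have

$$2\rho_k^{-2}B(\rho_kv_k)=\frac{2\ell}\sigma\rho_k^{\sigma-2}|v_k|^\sigma.$$

Weak lower semicontinuity gives the second integral.

(ii) Let $q(t;v)<\infty$. If $N(\bar u)<\gamma$, take $v_\rho=v\chi_{\{|v|\le\rho^{-1/2}\}}$. Then $\bar u+\rho v_\rho\in K$ for small $\rho$, and $\mu=0$. If $\theta=0$ and $\beta>0$, then $v$ is a nonnegative multiple of the bounded function $p$. So $v_\rho=v$ for small $\rho$, and the second term of (9) vanishes.

Let $N(\bar u)=\gamma$ and $\sigma=\infty$. Let $u_\rho$ be the pointwise projection of $\bar u+\rho v$ onto the disc of radius $\gamma$, and put $v_\rho=(u_\rho-\bar u)/\rho$. Then $|v_\rho|\le|v|$, and $v_\rho\to v$ pointwise because $v\in C(t)$. Where $\mu\ne0$ we have $\bar u\cdot v=0$, hence $|u_\rho|=\gamma$. The claim follows from (27).

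Finally, let $N(\bar u)=\gamma$ and $\sigma<\infty$. Let $v^n=v$ on $\omega_n\cup\{\bar u=0,\ |v|\le n\}$, and $v^n=0$ elsewhere. Then

$$\lim_{\rho\downarrow0}2\rho^{-2}\int_\omega B(\rho v^n)\,dx\le q_K(t;v).$$

Only the set $\{\bar u=0\}$ with $m>0$ and $\sigma<2$ needs comment. If $1<\sigma<2$, then $v=0$ there. If $\sigma=1$, then $B(\rho v)=0$ there, because

$$\int_{\{\bar u=0\}}(m|v|-\mu\cdot v)\,dx=mN'(v)-(\mu,v)\le0.$$

Let $n(\rho)\to\infty$ so slowly that $\tilde v_\rho=v^{n(\rho)}$ satisfies the same upper bound and

$$N_\rho:=N(\bar u+\rho\tilde v_\rho)=\gamma+\rho N'(v)+o(\rho).$$

If $N'(v)<0$, then $0=(\mu,v)\le mN'(v)$ gives $m=0$, and we take $v_\rho=\tilde v_\rho$. If $N'(v)=0$, put $u_\rho=\gamma(\bar u+\rho\tilde v_\rho)/N_\rho\in K$. Then $v_\rho=(u_\rho-\bar u)/\rho\to v$. Since $m(N_\rho-\gamma)\le\frac\ell\sigma(N_\rho^\sigma-\gamma^\sigma)$,

$$(\mu,\bar u-u_\rho)=\frac\gamma{N_\rho}\big[m(N_\rho-\gamma)-\rho(\mu,\tilde v_\rho)\big]\le\frac\gamma{N_\rho}\int_\omega B(\rho\tilde v_\rho)\,dx.$$

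This proves (ii). □

*Proof of Lemma 4.2.* For a unit vector $n\in X$ and $\|u\|\le M$,

$$\|u-(n,u)n\|^2\le2M\big(\|u\|-(n,u)\big).\tag{28}$$

If $s<0$, then $v=u$ and $d\ge|s|\|v\|$. This gives (b) for such $t$, and it gives (a) if $\|p\|\le\beta/2$. If $\beta/2\le\|p\|\le\beta$, then $d=\|p\|(\|u\|-(e,u))+|s|\|u\|$, and (a) follows from (28).

Whenever $\theta>0$, write $v=\tilde a\lambda+\tilde w$ with $\tilde w\perp\lambda$. By (9) and (28), $\|\tilde w\|^2\le Cd$ and $|(\mu,v)|\le d$.

Now let $s>0$. From (8),

$$\theta s-\gamma m=\tfrac12\theta\|p\|\|\lambda-e\|^2,\qquad\mu=se+\beta(e-\lambda).\tag{29}$$

Hence $\|\lambda-e\|+\|\mu\|\le C\sqrt s$. Since $(\mu,\lambda)=\gamma m/\theta\ge cs$, we obtain

$$s|\tilde a|\le C\big(d+\|\mu\|\sqrt d\big).\tag{30}$$

Multiplying by $|\tilde a|\le2M$ and using Young's inequality gives $s\tilde a^2\le Cd$. Together with $\|w\|\le\|\tilde w\|+|\tilde a|\|\lambda-e\|$ and $|a|\le|\tilde a|+\|\tilde w\|$, this proves (a).

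By (29) and (30), the inequality in (b) holds with $\xi=1+\xi_0$, where $\xi_0=\|\lambda-e\|/s$ for $s>0$ and $\xi_0=0$ otherwise. To prove that $\xi_0$ is square integrable, note that

$$\gamma m(t)=\max\{(p(t),u)-\beta\|u\|:u\in K,\ \|u\|\le M\},$$

and that the maximum is attained at $\bar u(t)$. So $m$ is absolutely continuous, with $\gamma m'=(\bar u,p')$ almost everywhere. Using $s'=(e,p')$ and (29), we find on $\{s>0\}$

$$\Big(\frac{\gamma m}s\Big)'=\frac12\theta\|p\|s'\xi_0^2+\theta\,\frac{(\lambda-e,p')}s.$$

Near $\tau\in Z_1$, the derivative $s'$ has a fixed sign and stays away from zero. Also $\theta\ge h\ge c$ on $\{s>0\}$. Young's inequality gives

$$c\,\xi_0^2\le\operatorname{sign}(s'(\tau))\,(\gamma m/s)'+C\|p'\|^2.$$

Since $0\le\gamma m/s\le M$ and $p'\in L^2(I;X)$, integration over compact subintervals of $\{s>0\}$ proves (b).

In (c), (29) shows that $\lambda(t)\to e(\tau)$. Every cluster value $\theta_*$ of $\theta(t)$ therefore satisfies $\theta_*e(\tau)\in K$, that is, $\theta_*\le h(\tau)$. Since $h\le\gamma m/s\le\theta$, both limits follow.

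For (d), let $n=\gamma^{1-\sigma}|\bar u|^{\sigma-2}\bar u$ if $\sigma<\infty$, with $n=0$ where $\bar u=0$. If $\sigma=\infty$, we may assume $|E|>0$ and let $n=\chi_E\bar u/(\gamma|E|)$. In both cases $\|n\|_{L^{\sigma'}}\le1$ and $(n,\bar u)=\gamma$, so $(n,v)\le0$. This gives $\tilde a\gamma/\theta\le\|n\|\|\tilde w\|$. As $(e,\lambda)\ge0$, we conclude that

$$a_+\le C(1+\|n\|)\sqrt d.$$

For $\sigma<\infty$ we have $\|n\|\le C$, because $|\bar u|\le M|p|/\beta$. For $\sigma=\infty$ we have $\|n\|^2=1/|E|$. □
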